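# Posterior convergence rates for Dirichlet mixtures of normal densities: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of a theorem of Scricciolo (2001) on Dirichlet location mixtures of normals with scale in $(0,\sigma_2]$. The true density is a normal mixture over a compact set of locations. The base measure and the scale prior have continuous positive densities on intervals containing the true locations and scale, and the prior probability of scales below $s$ is $O(e^{-ds^{-2/\beta}})$. The proof uses one pointwise inequality for the marginal likelihood twice, and needs no tests, covering numbers or Kullback–Leibler neighborhoods. It gives the Hellinger rate $(\ln n)^{1+\beta}/\sqrt n$, which is faster than the original one, without a tail condition on the base measure. Location-scale mixtures are treated under analogous assumptions.

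## 1. Introduction

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and fix $\sigma_2>0$. A probability measure $F$ on $\mathbb R$ and a scale $\sigma\in(0,\sigma_2]$ determine the location mixture
$$f_{F,\sigma}(y)=\int\phi_\sigma(y-\theta)\,\mathrm dF(\theta),\qquad y\in\mathbb R .$$
In the model of Lo (1984), $F$ follows the Dirichlet process $\mathcal D_\alpha$ with finite base measure $\alpha$, and $\sigma$ independently follows a law $\mu$. Given an i.i.d. sample $X^n=(X_1,\dots,X_n)$ from a distribution $P_0$ with density $f_0=f_{F_0,\sigma_0}$, one asks how fast the posterior approaches $f_0$ in the Hellinger distance $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$.

Ghosal and van der Vaart (2001) obtained a nearly parametric rate when $\sigma$ is bounded away from zero. Scricciolo (2001, Theorem 2.1) allowed arbitrarily small scales. For compactly supported $F_0$, and under the positivity assumptions recalled in Section 2, she showed that the conditions
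$$\mu((0,s))\lesssim e^{-ds^{-2/\beta}},\qquad \alpha(\{|\theta|>t\})\lesssim e^{-bt^\delta},\qquad b,d>0,\quad 0<\beta<\tfrac12,\quad\delta\ge2,$$
give the rate $n^{-(1/2-\beta)}(\ln n)^\kappa$, where $\kappa=\max\{\frac12,\frac2\delta\}+\frac12$. This is the theorem we reprove. It is known that the factor $n^\beta$ can be avoided: Scricciolo (2011) obtained nearly parametric rates, with a power of the logarithm depending on the tails of both $\alpha$ and $\mu$.

The usual proof rests on a general rate theorem, which is proved by constructing tests. To apply it, one bounds the entropy of a sieve, the prior mass outside the sieve, and the prior mass of a Kullback–Leibler neighborhood of $f_0$. The last bound in turn needs a discretization of $F_0$, a Dirichlet small-ball estimate, and a comparison of Kullback–Leibler moments with the Hellinger distance. Shen, Tokdar and Ghosal (2013) obtain a convenient sieve from stick-breaking, and Walker, Lijoi and Prünster (2007) replace the tests by a martingale argument. Both still use covering numbers and Kullback–Leibler neighborhoods.

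Of this machinery we keep only the discretization and a cutoff for small scales. We show that, at every sample in a large cube, the likelihood of a normal mixture exceeds the marginal likelihood of a suitable Dirichlet mixture prior by at most a controlled factor (Lemma A.3). Applied to the actual prior, this bounds the denominator in Bayes' formula. Applied to an auxiliary prior with uniform base measure, it bounds the numerator. Beyond calculus and elementary probability, we use only Carathéodory's theorem and the formula for Dirichlet moments.

The ingredients have precedents. Bounding the numerator through the square root of the largest likelihood ratio is an idea of Walker and Hjort (2001). Bariletto and Walker (2026) control that ratio to prove consistency of normal mixtures without tail conditions on the prior for $F$. Lemma A.1 is a relative-error form of the moment matching of Ghosal and van der Vaart (2001). Lemma A.2 adapts an argument from universal coding and portfolio theory (Krichevsky and Trofimov, 1981; Cover and Ordentlich, 1996). Our contribution is to combine them so that one inequality replaces both the entropy estimate and the Kullback–Leibler estimate.

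We begin with the general bound. For $x\in\mathbb R^n$ put $f^{(n)}(x)=\prod_{i=1}^nf(x_i)$. If $\pi$ is a prior on a parameter $\omega$ indexing positive densities $f_\omega$, its *marginal likelihood* is the probability density
$$m_\pi(x)=\int f_\omega^{(n)}(x)\,\mathrm d\pi(\omega),\qquad x\in\mathbb R^n .$$
Expectation under $P_0^n$ is written $E_0$. In our applications, the function $g_\omega$ below is $f_\omega$ with its components of small scale deleted.

**Theorem 1.1.** *Let $f_0$ be a positive density and let $0\le g_\omega\le f_\omega$, both families being jointly measurable. Suppose that a Borel set $B\subseteq\mathbb R^n$, a probability density $m^*$ on $\mathbb R^n$ and numbers $u,v,\tau\ge0$ satisfy*
$$f_0^{(n)}\le e^u\,m_\pi\quad\text{on }B,\tag{1.1}$$
$$\int\|f_\omega-g_\omega\|_1\,\mathrm d\pi(\omega)\le\tau,\tag{1.2}$$
$$g_\omega^{(n)}\le e^v\,m^*\quad\text{on }B,\text{ for every }\omega.\tag{1.3}$$
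*Then, for every $\varepsilon>0$,*
$$E_0\,\pi\big(d_H(f_0,f_\omega)>\varepsilon\mid X^n\big)\le P_0^n(B^c)+\frac1n+ne^u\tau+\sqrt n\,e^{u+v/2-n\varepsilon^2/2}.\tag{1.4}$$

*Proof.* Let $B'=B\cap\{m^*\le nf_0^{(n)}\}$. By Markov's inequality, its complement has $P_0^n$-probability at most $P_0^n(B^c)+1/n$.

On $B'$, the function $g_\omega^{(n)}$ is bounded both by $f_\omega^{(n)}$ and by $ne^vf_0^{(n)}$, hence by their geometric mean. So, for $\omega$ in $A=\{\omega:d_H(f_0,f_\omega)>\varepsilon\}$,
$$\begin{aligned}
\int_{B'}f_\omega^{(n)}&\le\int\big(f_\omega^{(n)}-g_\omega^{(n)}\big)+\sqrt{ne^v}\int\sqrt{f_0^{(n)}f_\omega^{(n)}}\\
&=1-\big(1-\|f_\omega-g_\omega\|_1\big)^n+\sqrt{ne^v}\,\big(1-\tfrac12d_H^2(f_0,f_\omega)\big)^n\\
&\le n\|f_\omega-g_\omega\|_1+\sqrt{ne^v}\,e^{-n\varepsilon^2/2}.
\end{aligned}$$
By Bayes' formula, (1.1) and Fubini's theorem,
$$E_0\big[1_{B'}\,\pi(A\mid X^n)\big]=\int_{B'}\frac{f_0^{(n)}}{m_\pi}\int_Af_\omega^{(n)}\,\mathrm d\pi\,\mathrm dx\le e^u\int_A\int_{B'}f_\omega^{(n)}\,\mathrm dx\,\mathrm d\pi .$$
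Insert the previous bound and use (1.2). □

Section 2 proves the main theorem, and Section 3 extends it to location-scale mixtures. All lemmas are proved in Appendix A.

## 2. Posterior rates for location mixtures

Throughout, intervals have positive length, and $\lambda_J$ is the uniform probability measure on an interval or rectangle $J$. Inequalities between measures hold setwise, and $\lesssim$ means inequality up to a constant factor. We put
$$a_n=3\sigma_2\sqrt{\ln n},\qquad B_n=[-a_n,a_n]^n,\qquad\varepsilon_n=\frac{(\ln n)^{1+\beta}}{\sqrt n}.$$

**Theorem 2.1.** *Let $f_0=f_{F_0,\sigma_0}$, with $F_0$ compactly supported, and let $\pi=\mathcal D_\alpha\times\mu$, with $\mu$ a probability measure on $(0,\sigma_2]$. Suppose that $\alpha$ and $\mu$ have continuous positive densities on intervals containing, respectively, the support of $F_0$ and the point $\sigma_0$. Suppose also that, for some $d,\beta>0$,*
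$$\mu((0,s))\lesssim e^{-ds^{-2/\beta}},\qquad0<s\le\sigma_2 .$$
*Then there is a constant $K$ such that*
$$E_0\,\pi\big(d_H(f_0,f_{F,\sigma})>K\varepsilon_n\mid X^n\big)=O(1/n).$$

*Proof.* We apply Theorem 1.1 with $B=B_n$ and $n$ large. An observation has the form $\theta+\sigma_0\xi$, with $\theta$ bounded and $\xi$ standard normal. Hence
$$P_0^n(B_n^c)\le n\Pr\big(|\xi|>2\sqrt{\ln n}\big)\le2/n .$$

The tool for (1.1) and (1.3) is Lemma A.3, which says the following. Let $J\subseteq[-a_n,a_n]$ and $S\subseteq[s,\sigma_2]$ be compact intervals, with $s\ge n^{-1/4}$. If $\pi'=\mathcal D_{\alpha'}\times\mu'$, where $\alpha'\ge\lambda_J/n$ and $\mu'\ge\lambda_S/n$, then
$$f_{F,\sigma}^{(n)}\le e^{Cs^{-2}(\ln n)^2}\,m_{\pi'}\quad\text{on }B_n,\qquad\text{whenever }F(J)=1\text{ and }\sigma\in S.\tag{2.1}$$
The constant $C$ depends only on $\sigma_2$ and $\alpha'(\mathbb R)$.

*First step: the denominator.* Fix compact intervals $J_0\supseteq\operatorname{supp}F_0$ and $S_0\ni\sigma_0$, with $S_0\subset(0,\sigma_2]$, on which the densities of $\alpha$ and $\mu$ are bounded away from zero. For large $n$ we have $J_0\subseteq[-a_n,a_n]$, $\alpha\ge\lambda_{J_0}/n$ and $\mu\ge\lambda_{S_0}/n$. So (2.1), with $\pi'=\pi$ and $s=\min S_0$, gives (1.1) with $u=C_0(\ln n)^2$ for a constant $C_0$.

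*Second step: small scales.* Let $s_n=c(\ln n)^{-\beta}$, where $c$ is defined by $dc^{-2/\beta}=C_0+1$. Put $g_{F,\sigma}=f_{F,\sigma}1\{\sigma\ge s_n\}$. Then (1.2) holds with
$$\tau=\mu((0,s_n))\lesssim e^{-(C_0+1)(\ln n)^2}.$$

*Third step: the numerator.* Take $J=[-a_n,a_n]$ and $S=[s_n,\sigma_2]$, and let $m^*$ be the marginal likelihood of the auxiliary prior $\mathcal D_{\lambda_J}\times\lambda_S$. Given any $F$, let $F^*$ be its image under the nearest-point projection onto $J$. The projection does not increase the distance to any point of $J$, so $f_{F,\sigma}\le f_{F^*,\sigma}$ on $J$. Applying (2.1) to $F^*$ and the auxiliary prior gives (1.3) with
$$v=Cs_n^{-2}(\ln n)^2=C_1n\varepsilon_n^2$$
for a constant $C_1$.

Finally, take $\varepsilon=K\varepsilon_n$ with $K^2=2C_0+C_1+2$. Since $(\ln n)^2\le n\varepsilon_n^2$, the right side of (1.4) is at most $3/n+O\big(ne^{-(\ln n)^2}\big)$. □

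The hypotheses above are those of Scricciolo (2001, Theorem 2.1), without the restriction $\beta<1/2$ and without the tail condition on $\alpha$. Moreover $\varepsilon_n=o\big(n^{-(1/2-\beta)}(\ln n)^\kappa\big)$ for every $\kappa$, and convergence in mean implies convergence in probability. Her theorem therefore follows in full. The tails of $\alpha$ play no role because the third step does not involve the actual prior.

## 3. Posterior rates for location-scale mixtures

For a probability measure $Q$ on $\mathbb R\times(0,\sigma_2]$, let
$$f_Q(y)=\int\phi_\sigma(y-\theta)\,\mathrm dQ(\theta,\sigma),\qquad y\in\mathbb R .$$
We consider two priors. In the first, $Q=F\times G$ with independent Dirichlet factors. In the second, $Q$ is itself a Dirichlet process.

**Theorem 3.1.** *Let $f_0=f_{F_0\times G_0}$ and $\pi=\mathcal D_\alpha\times\mathcal D_\gamma$, with $F_0$ and $\alpha$ as in Theorem 2.1 and $\gamma$ a finite measure on $(0,\sigma_2]$. Suppose that $G_0$ is concentrated on a compact interval $S_0\subset(0,\sigma_2]$ on which $\gamma$ has a continuous positive density. Suppose also that $\gamma((0,s))\lesssim e^{-ds^{-2/\beta}}$ for $0<s\le\sigma_2$, where $d,\beta>0$. Then, for some $K$,*
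$$E_0\,\pi\big(d_H(f_0,f_{F\times G})>K\varepsilon_n\mid X^n\big)=O(1/n).$$

*Proof.* As before, $P_0^n(B_n^c)\le2/n$ for large $n$. With $J_0$ as in Section 2, Lemma A.4(i) on $J_0\times S_0$ gives (1.1) with $u=C_0(\ln n)^2$.

Define $s_n$ from $C_0$ as before, write $Q=F\times G$, and put
$$g_Q(y)=\int_{\{\sigma\ge s_n\}}\phi_\sigma(y-\theta)\,\mathrm dQ(\theta,\sigma).$$
Then $\|f_Q-g_Q\|_1=Q(\{\sigma<s_n\})$, whose prior mean is $\gamma((0,s_n))/\gamma((0,\sigma_2])$. So (1.2) holds with $\tau\lesssim e^{-(C_0+1)(\ln n)^2}$.

Let $Q^*$ be the image of $Q$ under the nearest-point projection onto $Z_n=[-a_n,a_n]\times[s_n,\sigma_2]$. Scales $\sigma\ge s_n$ are unchanged, so $g_Q\le f_{Q^*}$ on $[-a_n,a_n]$. Lemma A.4(ii), for the auxiliary prior $\mathcal D_{\lambda_{Z_n}}$, gives (1.3) with $v=C_1n\varepsilon_n^2$. Now apply (1.4) with $\varepsilon=K\varepsilon_n$ and $K^2=2C_0+C_1+2$. □

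**Theorem 3.2.** *Let $f_0=f_{Q_0}$ and $\pi=\mathcal D_\alpha$, with $\alpha$ a finite measure on $\mathbb R\times(0,\sigma_2]$. Suppose that $Q_0$ is concentrated on a compact rectangle $J_0\times S_0\subset\mathbb R\times(0,\sigma_2]$ on which $\alpha$ has a continuous positive density. Suppose also that $\alpha(\mathbb R\times(0,s))\lesssim e^{-ds^{-2/\beta}}$ for $0<s\le\sigma_2$, where $d,\beta>0$. Then, for some $K$,*
$$E_0\,\pi\big(d_H(f_0,f_Q)>K\varepsilon_n\mid X^n\big)=O(1/n).$$

*Proof.* The preceding proof needs two changes. Condition (1.1) now comes from Lemma A.4(ii), and the prior mean of $Q(\{\sigma<s_n\})$ is $\alpha(\mathbb R\times(0,s_n))$ divided by the total mass of $\alpha$. □

These results contain Theorems 3.1 and 3.2 of Scricciolo (2001). For the first this is immediate. The second assumes that
$$\alpha(\{|\theta|>t,\ \sigma<s\})\lesssim e^{-bt^\delta}e^{-ds^{-3/\beta}}\qquad\text{for all }s,t>0,$$
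and that $\alpha$ has a density on a rectangle containing $\{0\}\times(0,\sigma_2]$. That segment is then $\alpha$-null, and letting $t\downarrow0$ gives our tail condition with $2\beta/3$ in place of $\beta$.

The same rate arises in all three models because Lemma A.1 matches the coefficients of a polynomial in the observation, and their number does not depend on the dimension of the mixing parameter. We do not claim that the power of the logarithm is optimal.

## Appendix A. Auxiliary results

Theorem 2.1 uses Lemmas A.1–A.3 only. We write $|\alpha|$ for the total mass of $\alpha$, and $z^{[l]}=z(z+1)\cdots(z+l-1)$, with $z^{[0]}=1$. Two classical facts are needed.

* *Carathéodory's theorem.* The mean of a probability measure on a compact subset of $\mathbb R^r$ is a convex combination of at most $r+1$ points of that subset.
* *Dirichlet moments.* If $\tilde F\sim\mathcal D_\alpha$, the measurable sets $U_j$ are disjoint, and the integers $n_j\ge0$ sum to $n$, then $E\prod_j\tilde F(U_j)^{n_j}=\prod_j\alpha(U_j)^{[n_j]}\big/|\alpha|^{[n]}$.

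**Lemma A.1.** *Let $n\ge2$, $0<s\le\sigma_2$ and $N=2\lceil18e^2(\sigma_2/s)^2\ln n\rceil$. For every probability measure $Q$ on a compact set $Z\subseteq[-a_n,a_n]\times[s,\sigma_2]$, there is a probability measure $Q'$, supported on at most $N$ points of $Z$, such that*
$$f_Q^{(n)}\le9f_{Q'}^{(n)}\quad\text{on }B_n.\tag{A.1}$$

*Proof.* Put $T=2a_n^2/s^2$ and $k=\lceil e^2T\rceil$, so that $T\ge\ln n$ and $N=2k$. For $0\le t\le T$, Taylor's formula gives
$$\Big|e^{-t}-\sum_{j<k}\frac{(-t)^j}{j!}\Big|\le\frac{T^k}{k!}\le\Big(\frac{eT}k\Big)^k\le e^{-k}\le e^{-2T}\le\frac{e^{-t}}n .$$
Substitute $t=(y-\theta)^2/(2\sigma^2)$ and divide by $\sigma\sqrt{2\pi}$. This produces polynomials $R_{\theta,\sigma}(y)$ of degree at most $2k-2$, with coefficients continuous in $(\theta,\sigma)$, such that
$$|R_{\theta,\sigma}(y)-\phi_\sigma(y-\theta)|\le\tfrac1n\,\phi_\sigma(y-\theta),\qquad|y|\le a_n,\ (\theta,\sigma)\in Z .$$
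They lie in a space of dimension $2k-1$. By Carathéodory's theorem, some $Q'$ supported on at most $2k$ points of $Z$ satisfies
$$\int R_{\theta,\sigma}\,\mathrm dQ=\int R_{\theta,\sigma}\,\mathrm dQ'.\tag{A.2}$$
Hence $(1-\frac1n)f_Q\le(1+\frac1n)f_{Q'}$ on $[-a_n,a_n]$. Since $\big(\frac{n+1}{n-1}\big)^n\le9$, (A.1) follows. □

**Lemma A.2.** *Let $\tilde F\sim\mathcal D_\alpha$, and let $U_1,\dots,U_r$ be disjoint measurable sets with $\alpha(U_j)\ge w$, where $0<w\le1$. For every probability vector $(p_1,\dots,p_r)$ and all numbers $c_{ij}\ge0$,*
$$E\prod_{i=1}^n\sum_{j=1}^rc_{ij}\tilde F(U_j)\ \ge\ \Big(\frac wn\Big)^r(en)^{-|\alpha|}\prod_{i=1}^n\sum_{j=1}^rc_{ij}p_j .$$

*Proof.* After expanding both products, it suffices to compare monomials with exponents $n_1+\dots+n_r=n$. For $1\le l\le n$ we have $\alpha(U_j)^{[l]}\ge w\,(l-1)!\ge(w/n)\,l!$, and the resulting bound also holds for $l=0$. Moreover $|\alpha|^{[n]}/n!\le\prod_{i=1}^n(1+|\alpha|/i)\le(en)^{|\alpha|}$. Therefore
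$$E\prod_j\tilde F(U_j)^{n_j}\ge\Big(\frac wn\Big)^r(en)^{-|\alpha|}\,\frac{n_1!\cdots n_r!}{n!}\ge\Big(\frac wn\Big)^r(en)^{-|\alpha|}\prod_jp_j^{n_j}.$$
The last inequality says that a multinomial probability is at most one. □

**Lemma A.3.** *Let $n\ge n_0$, where $n_0$ depends only on $\sigma_2$. Let $J\subseteq[-a_n,a_n]$ and $S\subseteq[s,\sigma_2]$ be compact intervals, with $s\ge n^{-1/4}$. Let $\pi=\mathcal D_\alpha\times\mu$, where $\alpha\ge\lambda_J/n$ and $\mu\ge\lambda_S/n$. Then, for every probability measure $F$ on $J$ and every $\sigma\in S$,*
$$f_{F,\sigma}^{(n)}\le e^{Cs^{-2}(\ln n)^2}\,m_\pi\quad\text{on }B_n,$$
*where $C$ depends only on $\sigma_2$ and $|\alpha|$.*

*Proof.* Partition each of $J$ and $S$ into $n^2$ intervals of equal length. Each piece has mass at least $n^{-3}$ under $\alpha$ or $\mu$, respectively. Call the product of a piece of $J$ and a piece of $S$ a *cell*.

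For $|y|\le a_n$, the partial derivatives of $\ln\phi_\sigma(y-\theta)$ in $\theta$ and $\sigma$ are bounded in absolute value on $J\times S$ by $2a_n/s^2$ and $1/s+4a_n^2/s^3$. Both bounds are $O(n^{3/4}\ln n)$, while the sides of a cell are at most $2a_n/n^2$. So, for $n\ge n_0$,
$$\phi_\sigma(y-\theta)\text{ varies over each cell by a factor of at most }e^{1/n}.\tag{A.3}$$

Now fix $F$, $\sigma$ and $x\in B_n$. Lemma A.1, with $Z=J\times\{\sigma\}$, gives $F'$ supported on at most $N$ points of $J$ with $f^{(n)}_{F,\sigma}(x)\le9f^{(n)}_{F',\sigma}(x)$. Let $U_1,\dots,U_r$, where $r\le N$, be the pieces of $J$ charged by $F'$, and let $V$ be the piece of $S$ containing $\sigma$. Put
$$c_{ij}=\inf\{\phi_{\tilde\sigma}(x_i-\theta):\theta\in U_j,\ \tilde\sigma\in V\}.$$
Restrict the integral defining $m_\pi$ to scales in $V$, and then apply Lemma A.2 and (A.3):
$$\begin{aligned}
m_\pi(x)&\ge\mu(V)\,E\prod_i\sum_jc_{ij}\tilde F(U_j)\\
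&\ge n^{-3-4N}(en)^{-|\alpha|}\prod_i\sum_jc_{ij}F'(U_j)\\
&\ge n^{-3-4N}(en)^{-|\alpha|}\,e^{-1}f_{F',\sigma}^{(n)}(x)\\
&\ge n^{-3-4N}(en)^{-|\alpha|}\,(9e)^{-1}f_{F,\sigma}^{(n)}(x).
\end{aligned}$$
The claim follows because $1\le N\lesssim s^{-2}\ln n$. □

**Lemma A.4.** *Let $n,s,J,S$ be as in Lemma A.3, and let $Q$ be a probability measure on $J\times S$. Assume one of the following:*

*(i) $Q=F\times G$ and $\pi=\mathcal D_\alpha\times\mathcal D_\gamma$, with $\alpha\ge\lambda_J/n$ and $\gamma\ge\lambda_S/n$;*

*(ii) $\pi=\mathcal D_\alpha$, with $\alpha\ge\lambda_{J\times S}/n$.*

*Then $f_Q^{(n)}\le e^{Cs^{-2}(\ln n)^2}m_\pi$ on $B_n$, where $C$ depends only on $\sigma_2$ and the total masses of the base measures.*

*Proof.* Keep the cells of the preceding proof and fix $x\in B_n$.

(i) Apply Carathéodory's theorem to $\theta\mapsto\int R_{\theta,\sigma}\,\mathrm dG(\sigma)$ under $F$ to obtain $F'$. Apply it again to $\sigma\mapsto\int R_{\theta,\sigma}\,\mathrm dF'(\theta)$ under $G$ to obtain $G'$. Each has at most $N$ support points, and $Q'=F'\times G'$ satisfies (A.2), hence (A.1).

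Let $U_j$ and $V_l$ be the pieces charged by $F'$ and $G'$, and let $c_{ijl}$ be the infimum of $\phi_\sigma(x_i-\theta)$ over $U_j\times V_l$. For $(\tilde F,\tilde G)\sim\pi$, use Lemma A.2 first for $\tilde F$ given $\tilde G$, and then for $\tilde G$. With (A.3) and (A.1), this gives
$$m_\pi(x)\ge E\prod_i\sum_{j,l}c_{ijl}\tilde F(U_j)\tilde G(V_l)\ge n^{-8N}(en)^{-|\alpha|-|\gamma|}(9e)^{-1}f_Q^{(n)}(x).$$

(ii) Take $Q'$ from Lemma A.1. It charges at most $N$ cells $W_j$, each with $\alpha(W_j)\ge n^{-5}$. Let $c_{ij}$ be the infimum of $\phi_\sigma(x_i-\theta)$ over $W_j$. For $\tilde Q\sim\pi$, Lemma A.2, (A.3) and (A.1) give
$$m_\pi(x)\ge E\prod_i\sum_jc_{ij}\tilde Q(W_j)\ge n^{-6N}(en)^{-|\alpha|}(9e)^{-1}f_Q^{(n)}(x).$$

In both cases the bound $1\le N\lesssim s^{-2}\ln n$ completes the proof. □
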